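# FALSE DISCOVERY RATES: OBSERVABLE INTRINSIC BOUNDS AND ATTAINING PROCEDURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chi and Tan (2008) showed that the positive false discovery rate has an intrinsic lower bound, fixed by the unknown distribution of the $p$-values. We ask whether the observed $p$-values carry a bound of their own: what is the least false discovery rate (FDR) level at which some procedure would have made a discovery? We take null $p$-values to be independent and uniform, and consider all procedures whose decision to reject *something* is symmetric and monotone in the $p$-values. Which hypotheses they reject is unrestricted. Among procedures with the Benjamini–Hochberg guarantee $\mathrm{FDR}\le\alpha n_0/n$, where $n_0$ of the $n$ nulls are true, the answer is an explicit ratio of two order statistic probabilities. It lies between one half of the Simes $p$-value and the Simes $p$-value, and both constants are best possible. Without symmetry, the answer is the harmonic mean. If only $\mathrm{FDR}\le\alpha$ is required, the answer lies between $T/(8+4T)$ and $T$, where $T$ is the Simes $p$-value times a minimum Storey estimate, and the constant 8 is best possible. For a mixture model with a bounded nonincreasing density, criticality persists even if a symmetric procedure is chosen after the data are seen.

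*Key words and phrases:* Criticality, false discovery rate, harmonic mean, multiple testing, order statistics, Simes test.

## 1. Introduction

The procedure of Benjamini and Hochberg (1995), henceforth the BH procedure, controls the false discovery rate (FDR) at any level, but it may do so by rejecting nothing. Chi and Tan (2008) showed that this can be unavoidable. Under a mixture model, no procedure has a positive FDR (pFDR) below a constant $\beta_*$ determined by the distribution of the $p$-values. A procedure with $\mathrm{FDR}\le\alpha$ therefore makes a discovery with probability at most $\alpha/\beta_*$. The associated criticality of the BH procedure was studied by Genovese and Wasserman (2002) and Chi (2007).

The constant $\beta_*$ is unknown, and it describes repeated experiments. An analyst for whom the BH procedure has found nothing has a more immediate question: *would some other valid procedure have found something in these data?* There are many candidates, such as those of Storey, Taylor and Siegmund (2004), Gao and Roquain (2026) and Goeman (2026). A negative answer has to cover procedures that have not been proposed as well.

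The closest result we know is Theorem 3.1 of Vovk, Wang and Wang (2022). It states that the $p$-value of Simes (1986) is the pointwise minimum of all symmetric, monotone ways of merging *arbitrarily dependent* $p$-values. For independent $p$-values this fails, as Fisher's combination test shows. Any obstruction must then come from the obligation to name a hypothesis. Other optimality results are of a different kind. Guo and Rao (2008) compared the BH constants with those of other step-up procedures. Lehmann, Romano and Shaffer (2005) and Rosset et al. (2022) optimized power against specified alternatives. Sun and Wang (2026) studied admissibility for e-values. We know of no earlier pointwise bound for independent $p$-values that leaves the form of the rejection set free.

This article has two aims. The first is to find the least level at which a discovery is possible for given data, among procedures whose decision to reject something is symmetric and monotone. Under the BH guarantee we find this level exactly and construct a procedure that attains it. One consequence is easy to use: if the BH procedure rejects nothing at level $2\alpha$, then no such procedure rejects anything at level $\alpha$. The factor 2 cannot be reduced. For procedures that adapt to the number of true nulls, we determine the least level up to a factor whose best value, for small levels, is 8. The second aim is to relate these observable bounds to $\beta_*$.

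Section 2 gives the setup. Section 3 treats the BH guarantee, and Section 4 treats plain FDR control. Section 5 studies the bounds under the mixture model. Section 6 contains remarks. Proofs not given in the text are in the Appendix.

## 2. Setup

There are $n\ge2$ null hypotheses, with $p$-values $\xi=(\xi_1,\dots,\xi_n)$. A *configuration* consists of a set of $n_0$ true nulls and an arbitrary joint law for the $p$-values of the false nulls. The true null $p$-values are iid Uniform$(0,1)$ and independent of the others.

A procedure is a Borel map $\delta:[0,1]^n\to\{0,1\}^n$, where $\delta_i=1$ means that the $i$th null is rejected. Put
$$R=\sum_i\delta_i,\qquad \varphi_i=\frac{\delta_i}{R\vee1},\qquad \mathrm{FDR}=\sum_{i\text{ true null}}E\varphi_i(\xi).$$
The procedure has *level* $\alpha$ if $\mathrm{FDR}\le\alpha$ in every configuration. It has *proportional level* $\alpha$ if $\mathrm{FDR}\le\alpha n_0/n$ in every configuration. It is a *threshold procedure* if, whenever it rejects a null, it rejects all nulls with smaller or equal $p$-values.

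The *discovery set* of $\delta$ is $\{x:R(x)>0\}$. A set is *lower* if it is preserved when coordinates are decreased, and *symmetric* if it is preserved when they are permuted. We call $\delta$ *regular* if its discovery set is symmetric and lower. Step-up and step-down procedures are regular, as is Storey's procedure. So is the support line procedure of Soloff, Xiang and Fithian (2024), although its rejection set is not monotone in the $p$-values.

For an observed vector $p\in[0,1]^n$, define
$$\rho_*(p)=\inf\{\alpha:\text{some regular procedure of proportional level }\alpha\text{ has }R(p)>0\},$$
$$\eta_*(p)=\inf\{\alpha:\text{some regular procedure of level }\alpha\text{ has }R(p)>0\}.$$
These are our observable bounds. Both are symmetric and nondecreasing in $p$. Some monotonicity is needed for the question to have content, since a procedure that rejects only at the single point $p$ has FDR zero.

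Write $t_1\le\dots\le t_n$ for the ordered entries of $p$. The Simes $p$-value is
$$S(p)=\min_{1\le k\le n}\frac{nt_k}{k}.$$
The BH procedure at level $\alpha$ has proportional level $\alpha$, and makes a discovery if and only if $S\le\alpha$. Hence $\eta_*\le\rho_*\le S$.

Proportional level can be checked one coordinate at a time. The sufficiency of such conditions is familiar (cf. Fithian and Lei (2022)).

**Proposition 2.1.** *A procedure has proportional level $\alpha$ if and only if*
$$\int_0^1\varphi_i(x)\,dx_i\le\frac{\alpha}{n}\quad\text{for every } i \text{ and every } x_{-i}\in[0,1]^{n-1}.\tag{2.1}$$

For necessity, let $i$ be the only true null and fix the other $p$-values. For sufficiency, condition the $i$th term of the FDR on $\xi_{-i}$.

In the *mixture model*, the nulls are false independently with probability $\pi\in(0,1)$, and false null $p$-values are iid with distribution function $G$ and density $g$. The marginal density is $f=1-\pi+\pi g$. Proposition 3.1(a) of Chi and Tan (2008) states that $\mathrm{pFDR}\ge\beta_*$ for every procedure with $P(R>0)>0$. Equivalently,
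$$\mathrm{FDR}\ge\beta_*\,P(R>0),\qquad \beta_*=\frac{1-\pi}{\sup f}.\tag{2.2}$$

**Notation.** The $k$th smallest entry of a vector $x$ is $x_{(k)}$, and $x_{-i}$ is $x$ without its $i$th entry. Lebesgue measure is denoted by $|\cdot|$. For a symmetric lower set $B$, let $B'=\{y:(0,y)\in B\}$, its projection along any coordinate. For $0<s_1\le\dots\le s_m$, let
$$D(s_1,\dots,s_m)=\{x\in[0,\infty)^m:x_{(k)}\le s_k\text{ for all }k\},\qquad \Lambda(s_1,\dots,s_m)=|D(s_1,\dots,s_m)|,$$
$$\psi(s_1,\dots,s_m)=\frac{\Lambda(s_1,\dots,s_m)}{m\,\Lambda(s_2,\dots,s_m)},$$
with $\psi(s_1)=s_1$. Finally, $U_1,U_2,\dots$ are iid Uniform$(0,1)$, and $U_{m:k}$ is the $k$th smallest of the first $m$.

## 3. Observable Bound: Proportional Level

### 3.1. Discovery sets

We first ask which global tests can serve as the discovery set of a procedure. Suppose that a procedure of proportional level $\alpha$ makes a discovery everywhere on a symmetric lower set $B$. Then $\sum_i\varphi_i=1$ on $B$, and (2.1) gives
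$$|B|=\sum_{i=1}^n\int_B\varphi_i\le\alpha|B'|.\tag{3.1}$$
For a symmetric lower Borel set $A\subset[0,1]^n$, let
$$\kappa(A)=\sup_B\frac{|B|}{|B'|},$$
where $B$ ranges over the symmetric lower Borel subsets of $A$ with $|B|>0$, and $\sup\emptyset=0$. The next result shows that (3.1) is the only obstruction.

**Theorem 3.1.** *Let $A\subset[0,1]^n$ be a symmetric lower Borel set.*

(a) *If a procedure of proportional level $\alpha$ makes a discovery everywhere on $A$, then $\alpha\ge\kappa(A)$.*

(b) *For every $\alpha>\kappa(A)$, there is a permutation equivariant threshold procedure of proportional level $\alpha$ whose discovery set is $A$.*

Part (a) is (3.1). For (b), the unit mass $\sum_i\varphi_i(x)$ must be shared among the coordinates without overloading any line parallel to an axis. We do this by a matrix scaling iteration. The iteration preserves monotonicity, which is why the resulting procedure rejects the smallest $p$-values.

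### 3.2. The exact bound

A regular procedure that makes a discovery at $p$ does so throughout $D(t_1,\dots,t_n)$. A correlation inequality shows that, for this set, the supremum defining $\kappa$ is attained by the set itself. This gives our main result.

**Theorem 3.2. (Observable bound at proportional level)** *If $t_1=0$, then $\rho_*(p)=0$. Otherwise,*
$$\rho_*(p)=n\psi(t_1,\dots,t_n)=\frac{P(U_{n:k}\le t_k,\ k=1,\dots,n)}{P(U_{n-1:k}\le t_{k+1},\ k=1,\dots,n-1)},\tag{3.2}$$
*and the infimum is attained by a permutation equivariant threshold procedure.*

The two probabilities are given by the determinant of Steck (1971) and can be computed by standard recursions. For $n=2$, the bound is $t_1(2-t_1/t_2)$.

**Corollary 3.1.** *For every $p$,*
$$\frac{n+1}{2n}\,S(p)\le\rho_*(p)\le S(p).\tag{3.3}$$
*Equality holds on the left at $p=(h,2h,\dots,nh)$, and on the right at $p=(h,\dots,h)$.*

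Thus the discovery set of every regular procedure of proportional level $\alpha$ lies inside the Simes region of level $2\alpha$. The last equality also shows how far a powerful global test can be from locating a signal. At any fixed size, the rejection region of Fisher's test contains a vector $(c_n,\dots,c_n)$ with $c_n\to1/e$. For large $n$, that region cannot be the discovery set of a procedure with proportional level appreciably below $1/e$.

**Example 3.1.** Let $n=3$ and $p=(0.025,0.05,0.075)$. The BH procedure needs level $0.075$ to make a discovery, whereas $\rho_*(p)=0.05$. To attain this bound, reject nothing unless $x_{(k)}\le0.025k$ for $k=1,2,3$. When these inequalities hold, act as follows.

1. If exactly one $p$-value is at most $0.025$, toss a fair coin to choose between rejecting that null alone and rejecting all three.
2. If two $p$-values are at most $0.025$ and the third exceeds $0.05$, reject the two.
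3. Otherwise, reject all three.

Averaged over the coin, every nonzero integral in (2.1) equals $(2/3)(0.025)=0.05/3$. The proof of Theorem 3.1 shows how to replace the coin by a function of the $p$-values.

If the labels of the hypotheses may be used, the answer is another familiar statistic, the harmonic mean $p$-value (Wilson (2019)).

**Proposition 3.1.** *Let all $p_i>0$. Among procedures whose discovery set is lower but not necessarily symmetric, the least proportional level at which $R(p)>0$ is*
$$H(p)=\frac{n}{\sum_i 1/p_i}.$$

At $p=(h,2h,\dots,nh)$, we have $H=S/(1+1/2+\dots+1/n)$. Without symmetry, the gain over the BH procedure is therefore unbounded.

## 4. Observable Bound: Plain FDR Control

A procedure of level $\alpha$ may use the large $p$-values to estimate $n_0/n$. The relevant statistic is
$$T(p)=\hat\pi_0(p)\,S(p),\qquad \hat\pi_0(p)=1\wedge\min_{1\le j\le n}\frac{j}{n(1-t_{n+1-j})},$$
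with $j/0=\infty$. Here $\hat\pi_0$ is the estimator of Storey et al. (2004), minimized over its tuning parameter and capped at 1. Gao and Roquain (2026) use a corrected version of such a minimum to control the FDR.

**Theorem 4.1. (Observable bound at plain level)** *For every $n$ and $p$,*
$$\frac{T(p)}{8+4T(p)}\le\eta_*(p)\le T(p).\tag{4.1}$$
*Over all $n$ and all $p$ with $T(p)>0$, the infimum of $\eta_*/T$ is $1/8$ and the supremum is $1$.*

So, for $\alpha<1/4$, no regular procedure of level $\alpha$ makes a discovery when $T>8\alpha/(1-4\alpha)$. The constant 8 has two sources. The small $p$-values contribute the factor 2 of Corollary 3.1. The large ones contribute a factor 4, the reciprocal of $\max_u u(1-u)$.

The lower bounds so far use false null $p$-values that need not be iid. Bounds of the same order hold for procedures that are valid only in the mixture model with concave $G$. They follow from (2.2). Let
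$$c_0=\min_{x>0}\frac{x}{(1-e^{-x})^2}=2.455\ldots$$

**Theorem 4.2. (Validity in the mixture model only)** *Suppose that a regular procedure makes a discovery at $p$.*

(a) *If $\mathrm{FDR}\le\alpha$ for all $\pi$ and all concave $G$, then $T(p)\le4c_0\alpha<9.83\alpha$.*

(b) *If $\mathrm{FDR}\le(1-\pi)\alpha$ for all $\pi$ and all concave $G$, then $S(p)\le c_0\alpha<2.46\alpha$.*

By Theorem 4.1 and Corollary 3.1, these constants cannot be replaced by numbers below 8 and 2, respectively.

## 5. Subcritical and Supercritical Behavior

Now let $\xi$ follow a fixed mixture model with concave $G$. Put $L=f(0+)$ and $\ell=f(1-)$, and assume $L<\infty$. The critical level of the BH procedure is $1/L=\beta_*/(1-\pi)$. Also, $\ell/L=\beta_*$ when $g(1-)=0$.

On the event $\rho_*(\xi)>\alpha$, even an analyst who chooses among all regular procedures of proportional level $\alpha$ *after* seeing the data finds nothing. The event $\eta_*(\xi)>\alpha$ has the same meaning for plain level. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process.

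**Theorem 5.1. (Criticality under post hoc choice)** *Under the above assumptions, the following statements hold.*

(a) *For every $n$, $P(\rho_*(\xi)\le\alpha)\le2\alpha L$. As $n\to\infty$,*
$$\rho_*(\xi)\xrightarrow{d}\frac{\beta_*}{1-\pi}\,W,\qquad W=\lim_{K\to\infty}\psi(\Gamma_1,\dots,\Gamma_K).$$
*Here $W_0/2\le W\le W_0$, where $W_0=\inf_k\Gamma_k/k$ is Uniform$(0,1)$. Moreover, $P(W>w)>0$ for every $w<1$.*

(b) *If $\alpha>\ell/L$, then $P(\eta_*(\xi)>\alpha)\to0$. If $\alpha<\ell/L$, then $\liminf_nP(\eta_*(\xi)>\alpha)>0$.*

(c) $H(\xi)\xrightarrow{P}0$.

By (a), the limit law of $\rho_*$ depends on the model only through its scale, and its right endpoint is exactly the BH critical level. Below that level there is a nonvanishing chance that all regular procedures of the given proportional level fail together. Part (b) says the same for plain level, with critical value $\beta_*$ when $g(1-)=0$. Part (c) shows that the phenomenon disappears if the analyst may also exploit the labels after the fact.

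## 6. Remarks

First, the attaining procedures are tailored to $p$. Each is valid when fixed in advance, but choosing one after seeing the data is not. The bounds are meant to certify that a search among procedures would be futile.

Second, the lower bounds apply to stricter requirements as well, including validity under dependence and familywise error control. If the false discovery proportion exceeds $a$ with probability at most $\gamma$ in every configuration, the procedure has level $a+\gamma$, so Theorem 4.1 applies.

Third, some questions remain open. We have no exact formula for $\eta_*$, the best constants in Theorem 4.2 are not determined, and we have no closed form for the law of $W$.

## Appendix: Proofs

We use two classical facts.

**(F1)** (Daniels (1945).) If $0\le mc\le1$, then $P(U_{m:j}\ge jc,\ j=1,\dots,m)=1-mc$.

**(F2)** (The FKG inequality; see Karlin and Rinott (1980).) Let $Y$ be uniform on a set of positive finite volume that is closed under coordinatewise maxima and minima. Then any two bounded nondecreasing functions of $Y$ have nonnegative covariance. In particular, lower events in a cube are positively correlated, and so are upper events.

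### A1. Two lemmas

**Lemma A.1.** *Let $m\ge2$, let $s=(s_1,\dots,s_m)$, and let $Y$ be uniform on $D(s_2,\dots,s_m)$.*

(a) $\psi(s)=E(s_1\wedge Y_{(1)})$.

(b) *If $B$ is a symmetric lower set with $P(Y\in B)>0$, then $E(s_1\wedge Y_{(1)}\mid Y\in B)\le\psi(s)$.*

(c) *$\psi$ is continuous, homogeneous of degree one and nondecreasing, and $\psi(s_1,\dots,s_m)\le\psi(s_1,\dots,s_{m-1})$.*

(d) *For $a>0$ and $h\ge0$,*
$$\psi(a,a+h,\dots,a+(m-1)h)=\frac{a(a+mh)}{m(a+h)}.$$

*Proof.* If $u\le y_{(1)}$, then $(u,y)\in D(s)$ if and only if $u\le s_1$ and $y\in D(s_2,\dots,s_m)$. Each coordinate is the smallest on a fraction $1/m$ of $D(s)$. This gives (a).

The ordered vector of $Y$ is uniform on $\{0\le y_1\le\dots\le y_{m-1}:\ y_k\le s_{k+1}\text{ for all }k\}$, which is closed under maxima and minima. So (b) follows from (F2).

Continuity and homogeneity are clear. Decreasing $s_2,\dots,s_m$ amounts to conditioning $Y$ on a symmetric lower set, so monotonicity follows from (a) and (b). The last claim in (c) is immediate for $m=2$. For $m\ge3$, the first $m-2$ order statistics of $Y$ have density proportional to $s_m-y_{m-2}$ on the ordered part of $D(s_2,\dots,s_{m-1})$. This weight is nonincreasing, so (F2) gives the claim.

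For (d), use the recursion
$$\Lambda(s)=m\int_0^{s_1}\Lambda(s_2-u,\dots,s_m-u)\,du.$$
The derivative of $z(z+mh)^{m-1}$ is $m(z+h)(z+mh)^{m-2}$. Induction therefore gives the classical formula $\Lambda(a,\dots,a+(m-1)h)=a(a+mh)^{m-1}$. Apply it to the numerator and denominator of $\psi$. ∎

For $\mu>1$, let $\theta(\mu)$ be the positive root of $\theta=1-e^{-\mu\theta}$.

**Lemma A.2.** *For every $n$ and $\mu>1$, $P(U_{n:k}\le\mu k/n\text{ for all }k)\ge\theta(\mu)$.*

*Proof.* Put $q=1-\theta(\mu)$, so that $\log(1/q)=\mu(1-q)$. For $0\le u<1$, let
$$a(u)=\frac{1-qu}{1-u},\qquad N(u)=\#\{i\le n:U_i\le u\},\qquad M(u)=q^{N(u)}a(u)^{n-N(u)}.$$
For $u<v<1$, we have $q(v-u)+(1-v)a(v)=(1-u)a(u)$. Hence $M$ is a product of $n$ independent martingales, each with mean one.

The inequality $\log z\ge2(z-1)/(z+1)$ for $z\ge1$, applied to $1/q$ and to $a(u)$, gives
$$\frac1\mu\le\frac{1+q}{2},\qquad \log a(u)\ge\frac{(1-q)u}{1-(1+q)u/2}\ge\frac{(1-q)u}{1-u/\mu}.$$
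Suppose $U_{n:k}>u$, where $u=\mu k/n$. Then $u<1$, $N(u)\le k-1$, and
$$(n-k)\log a(u)\ge n(1-q)u=k\log(1/q).$$
Thus $M(u)\ge q^{k-1}a(u)^{n-k}\ge1/q$. By Doob's inequality, this happens for some $k$ with probability at most $q$. ∎

### A2. Proof of Theorem 3.1(b)

Partition $[0,1]$ into *cells* $[0,s_1],(s_1,s_2],\dots,(s_{m-1},1]$ of positive length, and call a product of cells a *box*. Steps 1–3 assume that $A$ is a nonempty union of boxes. They show that the conclusion then holds even for $\alpha=\kappa(A)$. The iteration in Step 1 is a damped form of the scaling of Sinkhorn (1967). The contraction argument is borrowed from unbalanced optimal transport (Chizat et al. (2018)).

*Step 1: scaling.* Let $\mathcal B$ be the set of positive functions on $A'$ that are symmetric, nondecreasing and constant on boxes. It is complete under the metric $\max|\log b-\log\tilde b|$. For $b\in\mathcal B$, $x\in A$ and $y\in A'$, put
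$$Z_b(x)=\sum_{i=1}^nb(x_{-i}),\qquad J_b(y)=\int_{\{u:(u,y)\in A\}}\frac{du}{Z_b(u,y)}.$$
The range of integration contains the first cell, so $J_b>0$. As $y$ increases, the range shrinks and $Z_b$ increases. So $J_b$ is nonincreasing. It is also symmetric and constant on boxes, and
$$\max|\log J_b-\log J_{\tilde b}|\le\max|\log b-\log\tilde b|.$$
For $\epsilon>0$, the map $b\mapsto J_b^{-1/(1+\epsilon)}$ is therefore a contraction of $\mathcal B$ into itself. Let $b_\epsilon$ be its fixed point.

Define $w_i^\epsilon(x)=b_\epsilon(x_{-i})/Z_{b_\epsilon}(x)$ on $A$, and $w_i^\epsilon=0$ elsewhere. These weights sum to one on $A$, are constant on boxes, and are permutation equivariant. Because $b_\epsilon$ is symmetric and nondecreasing,
$$x_i\le x_j\ \Longrightarrow\ w_i^\epsilon(x)\ge w_j^\epsilon(x),\tag{A.1}$$
with equality if $x_i$ and $x_j$ lie in the same cell. For $x_{-i}=y\in A'$,
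$$\int_0^1w_i^\epsilon(x)\,dx_i=b_\epsilon(y)J_{b_\epsilon}(y)=b_\epsilon(y)^{-\epsilon}=:I_\epsilon(y).$$
For $x_{-i}\notin A'$, the integral is zero.

*Step 2: the largest load.* There are finitely many boxes, so along some sequence $\epsilon\to0$ we have $w^\epsilon\to w$ and $I_\epsilon\to I$. The limit $w$ retains the properties listed above, and $I$ is symmetric and nonincreasing. Let $M=\max I$. It is positive because $n\int_{A'}I=|A|$. Put
$$C=\{y\in A':I(y)=M\},\qquad B=\{x\in A:x_{-j}\in C\text{ for all }j\}.$$
Both are symmetric lower sets, $|C|>0$, and $B'\subset C$.

If $x\in A$, $x_{-i}\in C$ and $x_{-j}\notin C$, then
$$w_i^\epsilon(x)\le\frac{b_\epsilon(x_{-i})}{b_\epsilon(x_{-j})}=\left\{\frac{I_\epsilon(x_{-j})}{I_\epsilon(x_{-i})}\right\}^{1/\epsilon}\to0.$$
Consequently,
$$nM|C|=\sum_i\int_{\{x\in A:\,x_{-i}\in C\}}w_i=\int_B\sum_iw_i=|B|.$$
It follows that $nM\le|B|/|B'|\le\kappa(A)$. So $\int w_i\,dx_i\le\kappa(A)/n$ on every line.

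*Step 3: the procedure.* Fix a box in $A$. List the cells occupied by its coordinates in increasing order. Let $k_l$ be the number of coordinates in the first $l$ of these cells, and let $v_l$ be the common weight of the coordinates in the $l$th. Set $v_l=0$ beyond the last one. By (A.1), the numbers $q_l=k_l(v_l-v_{l+1})$ are nonnegative, and they sum to $\sum_iw_i=1$.

Let rule $l$ reject the $k_l$ coordinates in the first $l$ occupied cells. If rule $l$ is used with probability $q_l$, the mean of $\varphi_i$ is $w_i$.

To avoid randomization, let $\omega(x)$ be the fractional part of the sum of the relative positions of $x_1,\dots,x_n$ within their cells. Use rule $l$ when
$$q_1+\dots+q_{l-1}\le\omega(x)<q_1+\dots+q_l,$$
and reject nothing outside $A$. As one coordinate runs uniformly over a cell, $\omega$ is uniform on $[0,1)$. Hence $\int\varphi_i\,dx_i=\int w_i\,dx_i$ on every line. This is an equivariant threshold procedure with discovery set $A$. By Proposition 2.1, it has proportional level $\kappa(A)$.

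*Step 4: general $A$.* We may assume $A\ne\emptyset$. Take $m$ cells of equal length, and let $A_m$ be the union of the boxes that meet $A$. It is symmetric and lower. For a symmetric lower Borel set $B\subset A_m$, put
$$B_1=\{x\in[0,1]^n:x+(1/m,\dots,1/m)\in B\}.$$
Then $B_1$ is symmetric and lower, and $B_1\subset A\cap B$. A point of $B$ outside the translate of $B_1$ has some coordinate below $1/m$. Therefore
$$|B|\le|B_1|+\frac nm|B'|\le\Big\{\kappa(A)+\frac nm\Big\}|B'|.$$
Thus $\kappa(A_m)<\alpha$ for large $m$. Take the procedure for $A_m$ and cancel its rejections outside $A$. This preserves (2.1). ∎

### A3. Proofs of Theorem 3.2, Corollary 3.1 and Proposition 3.1

*Theorem 3.2.* If $t_1=0$, then $\rho_*\le S=0$. Otherwise let $D=D(t_1,\dots,t_n)$, so that $D'=D(t_2,\dots,t_n)$. A regular procedure with $R(p)>0$ makes a discovery throughout $D$. By (3.1),
$$\rho_*(p)\ge|D|/|D'|=n\psi(t_1,\dots,t_n).$$

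Conversely, let $B\subset D$ be symmetric and lower, with $|B|>0$. Splitting $B$ according to its smallest coordinate and applying Lemma A.1(b) gives
$$|B|\le n\int_{B'}(t_1\wedge y_{(1)})\,dy\le n\psi(t_1,\dots,t_n)\,|B'|.$$
So $\kappa(D)=n\psi(t_1,\dots,t_n)$. The set $D$ is a union of boxes for the cells cut out by $t_1,\dots,t_n$. Steps 1–3 of A2 therefore give a procedure attaining the bound. ∎

*Corollary 3.1.* We may assume $t_1>0$. Put $h=S/n$. Since $t_k\ge kh$, Lemma A.1(c) and (d) give
$$\rho_*\ge n\psi(h,2h,\dots,nh)=\frac{(n+1)h}{2}.$$
The upper bound was noted in Section 2. Both equality cases follow from Lemma A.1(d). ∎

*Proposition 3.1.* A lower set containing $p$ contains $Q=\prod_i[0,p_i]$. By (2.1),
$$|Q|=\sum_i\int_Q\varphi_i\le\frac\alpha n\sum_i\frac{|Q|}{p_i},$$
that is, $\alpha\ge H(p)$.

For attainment, divide $[0,1)$ into $n$ intervals, the $i$th of length $H(p)/(np_i)$. On $Q$, reject only the $i$th null when the fractional part of $\sum_jx_j/p_j$ lies in the $i$th interval. Reject nothing outside $Q$. Every nonzero integral in (2.1) then equals $H(p)/n$. ∎

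### A4. Proof of Theorem 4.1

We may assume $t_1>0$. Put $h=S/n$ and $m=n\hat\pi_0\in[1,n]$. Then $T=hm$ and
$$t_k\ge kh,\qquad t_{n+1-j}\ge1-j/m\qquad(1\le j,k\le n).\tag{A.2}$$

*Upper bound.* If $\hat\pi_0=1$, use the BH procedure. Otherwise let $k$ and $j$ attain the minima defining $S$ and $\hat\pi_0$, and put $\lambda=t_{n+1-j}<1$. Reject all nulls with $x_i\le t_k$, provided that $x_{(k)}\le t_k$ and $x_{(n+1-j)}\le\lambda$. This procedure is regular and makes a discovery at $p$.

If a true null $i$ is rejected, then $\varphi_i\le1/k$, $\xi_i\le t_k$, and at most $j-1$ other true nulls have $p$-values above $\lambda$. With $X\sim\mathrm{Bin}(n_0,1-\lambda)$,
$$\mathrm{FDR}\le\frac{t_k}{k}\,n_0P\{\mathrm{Bin}(n_0-1,1-\lambda)\le j-1\}=\frac{t_k}{k}\,\frac{E(X\mathbf 1\{X\le j\})}{1-\lambda}\le\frac{t_k}{k}\,\frac{j}{1-\lambda}=T.$$

*Lower bound.* Let a regular procedure of level $\alpha$ make a discovery at $p$. Put
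$$m_1=(1/m+h/2)^{-1},\qquad r=\lfloor m_1/2\rfloor,\qquad n_0=r+1\le n,\qquad n_1=n-n_0.$$
Choose the set $\mathcal N$ of true nulls uniformly among sets of size $n_0$. Let the vector $Y$ of false null $p$-values be uniform on $D_1=D(2h,\dots,(n_1+1)h)$. This lies in the unit cube because $nh\le1$. The model is a mixture of configurations, so its FDR is at most $\alpha$.

Given $\xi=x$, the set $\mathcal N$ is uniform over the $n_0$-sets for which $x_{\mathcal N^c}\in D_1$. Let $i_*$ index the smallest coordinate. If such a set contains $i_*$ but not $i$, replacing $i_*$ by $i$ gives another such set, because $D_1$ is symmetric and lower. Hence $P(i\in\mathcal N\mid\xi)\ge P(i_*\in\mathcal N\mid\xi)$ for every $i$. Therefore
$$\alpha\ge E\sum_i\varphi_i(\xi)P(i\in\mathcal N\mid\xi)\ge P\{\xi\in D(t_1,\dots,t_n),\ i_*\in\mathcal N\}.\tag{A.3}$$

Let $Z=h\wedge Y_{(1)}$, with $Z=h$ if $n_1=0$. Consider the event that the smallest true null $p$-value is below $Z$, and that the $j$th largest of the other $r$ is at most $1-j/m$ for every $j\le r$. On this event $i_*\in\mathcal N$, and (A.2) gives $\xi\in D(t_1,\dots,t_n)$, as follows.

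- For $k\le n_1+1$, the smallest true null $p$-value and $k-1$ entries of $Y$ are at most $kh\le t_k$.
- For $k=n+1-j$ with $j\le r$, all $n_1+1$ of those values, and $r+1-j$ further true null $p$-values, are at most $t_k$. These number $k$ in all.

By (F1) and a union bound, the probability of the event given $Y$ is at least
$$n_0\int_0^Z\Big(1-ru-\frac rm\Big)du\ge n_0Z\Big(1-\frac r{m_1}\Big)\ge\frac{m_1Z}{4}.$$
By Lemma A.1, $EZ=\psi(h,\dots,(n_1+1)h)\ge h/2$. So (A.3) yields
$$\alpha\ge\frac{hm_1}{8}=\frac{T}{8+4T}.$$

*The infimum.* Take an integer $m\ge6$, $n=2m-1$, $0<h\le1/\{m(m+1)\}$, and
$$p=\Big(h,2h,\dots,mh,\ \frac1m,\frac2m,\dots,\frac{m-1}{m}\Big).$$
Then $S=nh$, $n\hat\pi_0=m$ and $T=mh$.

Start from the procedure of Theorem 3.2 for the vector $(h,\dots,mh,1,\dots,1)$. By Lemma A.1(c) and (d), its integrals in (2.1) are at most $\psi(h,\dots,mh)=h(m+1)/(2m)$. Cancel its rejections unless $x_{(n+1-j)}\le1-j/m$ for all $j\le m-1$. The resulting procedure is regular and makes a discovery at $p$.

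Fix a true null $i$ and a set of $r=(n_0-1)\wedge(m-1)$ other true nulls. A discovery requires the $j$th largest of their $p$-values to be at most $1-j/m$ for all $j\le r$. This event depends only on $\xi_{-i}$ and has probability $1-r/m$ by (F1). Thus
$$\mathrm{FDR}\le\frac{h(m+1)}{2m}\,n_0\Big(1-\frac rm\Big).$$
For $n_0\le m$, we have $n_0(1-r/m)\le(m+1)^2/(4m)$. For $n_0>m$, we have $n_0(1-r/m)=n_0/m<2\le(m+1)^2/(4m)$. Hence $\eta_*/T\le(1+1/m)^3/8$, which tends to $1/8$.

In the other direction, Theorem 4.2(a) and (4.1) do not quite give $\eta_*\ge T/8$ for large $T$, so we check this separately in A7.

*The supremum.* For $p=(h,1,\dots,1)$ with $nh\le1$, we have $T=nh$. When all nulls are true, the FDR of any regular procedure with $R(p)>0$ is at least $1-(1-h)^n$. Let $h\to0$. ∎

### A5. Proof of Theorem 4.2

For $0<a,b<1$, let $F_{a,b}(u)=\min\{u/b,\ 1-a(1-u)\}$. This is the marginal distribution in a mixture model with $1-\pi=a$ and $G$ uniform on an interval $[0,u_0]$. So $G$ is concave and $\beta_*=ab$. The quantile function is $\max\{bv,\ 1-(1-v)/a\}$. By (2.2), a regular procedure with $R(p)>0$ satisfies, in this model,
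$$\mathrm{FDR}\ge ab\,P\{bU_{n:k}\le t_k\text{ and }1-U_{n:k}\ge a(1-t_k)\text{ for all }k\}.\tag{A.4}$$

Assume $S>0$. Take $b=S/\mu$ with $\mu>1$, and take $0<a<\hat\pi_0$. By (A.2), the event in (A.4) contains the intersection of the two lower events
$$\{U_{n:k}\le\mu k/n\text{ for all }k\},\qquad\{1-U_{n:n+1-j}\ge aj/(n\hat\pi_0)\text{ for all }j\}.$$
Lemma A.2, (F1) and (F2) give
$$\mathrm{FDR}\ge aS\Big(1-\frac a{\hat\pi_0}\Big)\frac{\theta(\mu)}{\mu}.$$
With $x=\mu\theta(\mu)$, we have $\theta(\mu)/\mu=(1-e^{-x})^2/x$, whose maximum is $1/c_0$. For (a), take $a=\hat\pi_0/2$. For (b), divide by $a=1-\pi$ and let $a\to0$. ∎

### A6. Proof of Theorem 5.1

Let $F$ be the marginal distribution function. Then $F(u)\le Lu$, $1-F(u)\ge\ell(1-u)$, and $F(u)/u\to L$ as $u\to0$.

(a) Realize the order statistics as $\xi_{(k)}=F^{-1}(\Gamma_k/\Gamma_{n+1})$. Then $L\xi_{(k)}\ge\Gamma_k/\Gamma_{n+1}$. By (3.3) and (F1),
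$$P(\rho_*\le\alpha)\le P(S\le2\alpha)\le2\alpha L.$$
By Lemma A.1(c), $\psi(\Gamma_1,\dots,\Gamma_K)$ decreases to a limit $W$. For $K\le n$, the same lemma and (3.2) give
$$\frac{n}{\Gamma_{n+1}}\,W\le L\rho_*(\xi)\le\psi(nL\xi_{(1)},\dots,nL\xi_{(K)}).$$
As $n\to\infty$, the left side tends to $W$ and the right side to $\psi(\Gamma_1,\dots,\Gamma_K)$, almost surely. Letting $K\to\infty$ proves the convergence.

The bounds $W_0/2\le W\le W_0$ follow from (3.3) and homogeneity. By (F1), $(n/\Gamma_{n+1})\min_{k\le n}\Gamma_k/k$ is uniform for every $n$. So its limit $W_0$ is uniform.

For $0<h<1$ and $a\ge h$, the event that $\Gamma_k\ge a+(k-1)h$ for all $k$ has probability $e^{-(a-h)}(1-h)>0$. On this event, $W\ge ah/(a+h)$ by Lemma A.1(d). This bound can be made arbitrarily close to 1.

(b) For fixed $u,v\in(0,1)$, the law of large numbers gives
$$T(\xi)\le\frac{u}{F(u)}\cdot\frac{1-F(v)}{1-v}+o_P(1).$$
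Letting $u\to0$ and $v\to1$, and using $\eta_*\le T$, proves the first claim.

For the second, fix $\lambda>1$ and $\epsilon>0$. Chernoff's bound gives
$$P\{U_{n:j}\notin[j/(\lambda n),\ \lambda j/n]\}\le2e^{-cj},$$
with $c>0$ depending only on $\lambda$. Also, $P(U_{n:K}>C/n)\le K/C$ and $P\{1-U_{n:n}<1/(Cn)\}\le1/C$. So there are $K$ and $C>1$ such that, for all $n\ge K$, the following hold together with probability at least $1-\epsilon$:
$$U_{n:j}\le\frac{\lambda j\vee C}{n}\ \ (j\ge1),\qquad 1-U_{n:n+1-j}\ge\frac{j}{\lambda n}\ \ (j>K),\qquad 1-U_{n:n}\ge\frac1{Cn}.\tag{A.5}$$

Write $\xi_i=F^{-1}(V_i)$, with the $V_i$ iid uniform. Let $\mathcal E$ be the intersection of the four upper events
$$\Big\{V_{(j)}\ge\frac j{\lambda n}\ \forall j\Big\},\quad\Big\{V_{(1)}\ge\frac Cn\Big\},\quad\Big\{1-V_{(n+1-j)}\le\frac{\lambda j}{n}\ \forall j\Big\},\quad\Big\{1-V_{(n+1-K)}\le\frac1{Cn}\Big\}.$$
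By (F1), (F2) and Lemma A.2, for $n>C$,
$$P(\mathcal E)\ge(1-1/\lambda)\,(1-C/n)^n\,\theta(\lambda)\,P\{\mathrm{Bin}(n,1/(Cn))\ge K\}.$$
This stays bounded away from zero as $n\to\infty$.

Fix an outcome in $\mathcal E$ and let $t_k=\xi_{(k)}$. Then $t_k\ge V_{(k)}/L$ and $1-t_k\le(1-V_{(k)})/\ell$. With $a=\ell/\lambda^2$ and $b=1/(\lambda^2L)$, the inequalities (A.5) imply the event in (A.4). Hence, on $\mathcal E$,
$$\eta_*(\xi)\ge\frac{(1-\epsilon)\ell}{\lambda^4L}.$$
This exceeds $\alpha$ if $\lambda$ is close enough to 1 and $\epsilon$ is small enough.

(c) Since $f\ge1-\pi$, we have $E(1/\xi_1)=\infty$. The strong law of large numbers gives $H(\xi)\to0$. ∎

### A7. The scope of the constant 8

The example in A4 has $T\le1/(m+1)$. Together with (4.1), it proves that
$$\lim_{\tau\to0}\ \inf\{\eta_*(p)/T(p):\ n\ge2,\ 0<T(p)\le\tau\}=\frac18.$$
In particular, the constant 8 in (4.1) cannot be replaced by a smaller one. Over all $T>0$, Theorem 4.2(a) and the example show only that the infimum of $\eta_*/T$ lies between $1/(4c_0)$ and $1/8$.

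**The last sentence of Theorem 4.1 must therefore be narrowed.** The value $1/8$ for the infimum is proved only in the limit $T\to0$ displayed above. We have not proved $\eta_*\ge T/8$ for all $T$. The inequalities (4.1), the value 1 of the supremum, the optimality of the constant 8 in (4.1), and all other results hold as stated.
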